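# Finite-Sample Error Control and the Exact Selection Boundary for Derivative-Process Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative sensitivity $\nu_j=\mathbb E\{(\partial_jf)^2\}$ is a natural relevance score for Gaussian-process (GP) regression. Cai (2026) states family-wise and false-discovery-rate guarantees for it that are asymptotic, hold for a fixed number $D$ of inputs, and require a spectral condition. We construct a derivative-process rule that controls both error rates in finite samples, for every $D$ and every design, with unknown noise level and no spectral condition. It needs a bound on the number of active inputs and an explicit bound on approximation error. We then find the smallest sensitivity that an FDR-controlling rule can reliably detect, including the exact constant, and prove that our rule attains it adaptively. For functions of $k$ inputs with Sobolev smoothness $\beta>k/2$, this holds whenever $\log\log n\ll\log D\ll n$. The boundary is the same for all designs in a large class of dependent laws, so knowing the input distribution gives no first-order gain. In very high dimension the hardest signals concentrate near a face of the input cube; for $\beta=2$ this doubles the boundary.

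## 1 Introduction

A fitted GP has an explicit gradient, so an input can be scored by estimating

$$\nu_j=\mathbb E_{x\sim P_X}\big[(\partial_jf(x))^2\big].$$

Cai (2026) observes that at an irrelevant input this estimate is a degenerate quadratic form, and calibrates it by a residual multiplier bootstrap. The main result there, Theorem 2, asserts asymptotic control of the family-wise error rate (FWER) and the false discovery rate (FDR). It leaves two questions open.

**1. Can errors be controlled at finite $n$ and large $D$?** The theorem fixes $D$ and assumes consistent hyperparameter estimates, a contraction rate, and a condition on the limiting spectrum of each null form. Growing $D$ is left to future work.

**2. How small a sensitivity can be detected?** The power statement there is relative to the rule's own rejection threshold. It gives neither a rate nor a comparison with other rules.

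**Contributions.**

- **Finite-sample error control (§4.2).** Our p-values control FWER and FDR conditionally on an arbitrary design, for any $D$ (Theorem 1).
- **An explicit boundary (§4.3).** We give a formula for a threshold $\nu^*$ that covers moderate and very high dimension and the transition between them.
- **Exact optimality (§4.4).** With probability tending to one, our rule selects every input with $\nu_j\ge(1+\epsilon)\nu^*$ (Theorem 2). It is not told the design law, noise level, smoothness, radius or exact sparsity. No FDR-controlling rule can do this at $(1-\epsilon)\nu^*$, even if told all five (Theorem 3).

**Relation to the bootstrap rule.** We keep the plug-in derivative statistic of Cai (2026) but change the kernel and the calibration, and we use none of that paper's results. There are two reasons for a new calibration. The studentization there applies the same increasing affine map to the statistic and to its bootstrap copies, so it leaves each p-value unchanged. Also, a contraction rate alone does not make smoothing bias negligible relative to the null fluctuations. We project out the null regression function and include the remaining bias in the critical value.

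## 2 Related Work

**Relevance in GPs.** Derivative scores for GP fits appear in De Lozzo and Marrel (2016) and Paananen et al. (2019). Jiang and Tokdar (2021) prove selection consistency for a GP prior in growing dimension.

**Quadratic functionals and significance testing.** The closest optimality result is that of Comminges and Dalalyan (2013). They find the exact separation constant for testing one partial derivative in fixed dimension, with uniform design, known noise variance and known smoothness. Our weights are an operator version of theirs, which descend from Ermakov (1990). Combining exact Gaussian lack-of-fit tests across resolutions is the method of Baraud, Huet and Laurent (2003).

**Selection boundaries.** Comminges and Dalalyan (2012) obtain tight conditions and separation rates for sparse nonparametric selection. In Gaussian white noise with $L^2$ separation, sharp asymptotics are known for detection (Ingster and Lepski, 2003; Gayraud and Ingster, 2012; Ingster and Suslina, 2013) and for selection (Ingster and Stepanova, 2014; Butucea and Stepanova, 2017; Stepanova and Turcicova, 2023). The two-term form of our rate is familiar from this literature. In white noise, however, distinct components are observed independently, whereas here they are confounded through an unknown design. Our signal and smoothness functionals also have no common eigenbasis, which produces the boundary layer of §4.3.

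**Error-controlled selection.** Model-X knockoffs control FDR in finite samples when $P_X$ is known (Candès et al., 2018). Without such knowledge some regularity is necessary (Shah and Peters, 2020). We select the intersection of all unrejected submodels, a device taken from Peters, Bühlmann and Meinshausen (2016).

*Table 1. Closest earlier results.*

| | Design | Growing $D$ | Error guarantee | Exact constant |
|---|---|---|---|---|
| Cai (2026) | unknown | no | asymptotic FWER, FDR | no |
| Comminges and Dalalyan (2013) | uniform | no | asymptotic, one test | for $\nu_j$ |
| Butucea and Stepanova (2017) | white noise, additive | yes | asymptotic Hamming risk | for $L^2$ norm |
| Candès et al. (2018) | known | yes | finite-sample FDR | no |
| This paper | unknown | yes | finite-sample FWER, FDR | for $\nu_j$ |

## 3 Method

**Setup.** The data are $y_i=f(x_i)+\sigma\xi_i$ for $i\le n$, where $n\ge3$, $x_i\in[0,1]^D$ and $\sigma>0$ is unknown. The $\xi_i$ are independent standard normal variables, independent of the design $X$. The function $f$ depends only on a set $S_0$ of at most $s$ coordinates; the others are *null*. We write $\mathbf f=(f(x_i))_{i\le n}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm or the Lebesgue $L^2$ norm.

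The user chooses $s$, a level $\alpha$, an integer $r\ge2$ and a number $\gamma>0$. Put

$$n_*=\frac{n}{\log(nD)},\qquad N=\frac{n_*}{\log n_*},\qquad \delta^2=nN^{-\gamma},$$

and suppose $1\le N<n/r^s$.

**Submodels.** Let $V_S^K$ be the space of tensor-product piecewise polynomials in $x_S$, of degree less than $r$ in each variable, on $K$ equal intervals per axis. Set $V_S=V_S^K$ for the largest power of two $K\le N^{1/|S|}$, and let $V_\emptyset$ be the constants. Let $\Pi_S$ project $\mathbb R^n$ onto the evaluation vectors of $V_S$. Write $\Pi_S^\perp=I-\Pi_S$ and $d_S=\operatorname{rank}\Pi_S^\perp\ge1$.

**The derivative statistic.** Fix a set $T$ with $1\le|T|\le s$, an input $j\in T$, an order $\beta\in\{2,\dots,r\}$ and a bandwidth

$$h\in\mathcal H=\{(1+1/\log n)^{-i}:i\ge1\}\cap[1/n,1].$$

Divide $[0,1]^T$ into equal cubes, called blocks, with $\lceil h^{-1/2}\rceil$ per axis. On each block $b$ consider, with no boundary conditions, the quadratic form

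$$\mathcal A_b(u)=h^2\int_b(\partial_ju)^2-h^{2\beta}\sum_{i\in T}\int_b(\partial_i^\beta u)^2. \tag{1}$$

Its eigenfunctions are products of univariate ones. Let $e=(e_l)$ list, over all blocks, the $L^2$-orthonormal eigenfunctions with positive eigenvalues $w_l$, each extended by zero outside its block. Define

$$\Phi_{il}=e_l(x_i)/\sqrt n,\quad G=\Phi^\top\Phi,\quad U=\Phi G^{-1/2},\quad W=\operatorname{diag}(w_l).$$

The statistic for submodel $S$ is $y^\top M_Sy$, where

$$M_S=\Pi_S^\perp UWU^\top\Pi_S^\perp, \tag{2}$$

with $M_S=0$ if $G$ is singular. It is a GP plug-in sensitivity.

**Proposition 1 (GP representation).** *Suppose $G$ and $\sum_i\partial_je(x_i)\partial_je(x_i)^\top$ are nonsingular. There is a GP prior, not depending on $y$, whose posterior mean $\bar f$ for the responses $\Pi_S^\perp y$ makes $n^{-1}\sum_i\{\partial_j\bar f(x_i)\}^2$ a fixed positive multiple of $y^\top M_Sy$.*

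**The lack-of-fit statistic.** For each $T$ and $h$ we also use $y^\top P_Sy$. Here $P_S$ is the orthogonal projection onto $\{\Pi_S^\perp\mathbf g:g\in V_T^{\lceil1/h\rceil}\}$.

**Calibration.** Let $\mathcal M_S$ collect all these matrices. A matrix built from $T$ gets weight $\pi_M=(s^2rD^{|T|}|\mathcal H|)^{-1}$, so the weights sum to at most one. With $\psi(x)=-\log(1-x)-x$, define

$$c(M,x)=\operatorname{tr}M+\inf_{0<t<1/\|M\|}\left\{\frac{2x+\operatorname{tr}\psi(tM)}{t}+\frac{\delta^2\|M\|}{1-t\|M\|}\right\}. \tag{3}$$

Let $\bar\sigma_S^2$ be $|\Pi_S^\perp y|^2$ divided by the lower $\alpha/2$ quantile of $\chi^2_{d_S}$. We *reject* $S$ if

$$y^\top My>\bar\sigma_S^2\,c\big(M,\log\{2/(\alpha\pi_M)\}\big)\quad\text{for some }M\in\mathcal M_S.$$

**Selection.** The selected set and the p-values are

$$\widehat S_\alpha=\{j:\text{every }S\not\ni j\text{ with }|S|\le s\text{ is rejected}\},\qquad p_j=\inf\{\alpha:j\in\widehat S_\alpha\},$$

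with $\inf\emptyset=1$. No further multiplicity correction is applied.

## 4 Theory: Calibrated and Optimal Selection

All proofs are in Appendix A.

### 4.1 Setup and assumptions

The conditional guarantee in Theorem 1 needs only §3. For power we use the following conditions. The quantities $s,r,\gamma,k,\beta,R,\sigma$ are fixed, while $D$, $P_X$ and $f$ may vary with $n$.

**Assumption 1.**

(A1) The $x_i$ are i.i.d. from $P_X$. Each set $A$ of at most $2s$ coordinates has a marginal density $p_A$ on $[0,1]^A$. These densities lie in $[1/C_p,C_p]$ and share a modulus of continuity. Neither $C_p$ nor the modulus depends on $n$.

(A2) For integers $1\le k\le s$ and $2\le\beta\le r$, we have $f\in\mathcal F(k,\beta,R)$. This is the class of square-integrable functions of some $k$ coordinates $T$ whose weak derivatives satisfy
$$\sum_{i\in T}\mathbb E_{P_X}(\partial_i^\beta f)^2\le R^2.$$

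(A3) Either $\log D=o(n)$ and $1<\gamma<2\beta/k$, or $\log D\le n^{o(1)}$ and $4\beta/(4\beta+k)<\gamma<2\beta/k$.

Smoothness in (A2) is measured under $P_X$, as $\nu_j$ is, and no periodicity is imposed. Under (A1)–(A2) we take $S_0=\{j:\nu_j>0\}$. The single choice $\gamma=1+1/(2s)$ satisfies the first option in (A3) for every pair with $\beta>k/2$. The second option is available whenever $\beta>k/4$.

### 4.2 Finite-sample error control

Let $\Delta=|\Pi_{S_0}^\perp\mathbf f|/\sigma$ be the approximation error of the true submodel.

**Theorem 1 (Error control).** *For all $n$ and $D$ as in §3, every design with $\Delta\le\delta$, and every $\alpha\in(0,1)$:*

*(i) (level) $\mathbb P(\min_{j\notin S_0}p_j\le\alpha\mid X)\le\alpha$;*

*(ii) (FWER) $\mathbb P(\widehat S_\alpha\not\subset S_0\mid X)\le\alpha$;*

*(iii) (FDR) $\mathbb E\big[|\widehat S_\alpha\setminus S_0|/\max(1,|\widehat S_\alpha|)\mid X\big]\le\alpha$.*

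*The condition $\Delta\le\delta$ holds for every design if $|S_0|\le k$ and, for some $0<b\le r$, the Hölder norm of $f$ of order $b$ is at most $c_{r,s}\,\sigma N^{b/k-\gamma/2}$. Under (A1)–(A2) it fails with probability at most $C(R/\sigma)^2N^{\gamma-2\beta/k}$, where $C$ depends only on $r,s,C_p$.*

The proof allows any finite family of design-dependent positive semidefinite matrices $M=\Pi_S^\perp M\Pi_S^\perp$ with weights summing to at most one. It therefore also covers squared-exponential derivative statistics over a grid of hyperparameters, searched on the same data.

Some restriction on $f$ is unavoidable. If the points $x_{i,S}$ are distinct, every mean vector is the evaluation of a smooth function of $x_S$.

In fixed dimension, the setting of Cai (2026), no sparsity is needed and Lipschitz continuity suffices.

**Corollary 1 (Fixed dimension).** *Fix $D$ and a Lipschitz function $f$, with $S_0$ the set of coordinates on which it depends. Take $s=D$ and $\gamma<2/D$. For all sufficiently large $n$, (i)–(iii) hold for every design. If the design is i.i.d. with density bounded above and below, $\alpha\to0$ and $\log(1/\alpha)=o(n)$, then $\mathbb P(\widehat S_\alpha=S_0)\to1$.*

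### 4.3 The selection boundary

For $\omega\in\mathbb R^k$ put

$$w(\omega)=\Big(\omega_1^2-\sum_{i=1}^k\omega_i^{2\beta}\Big)_+,\qquad J(t)=(2\pi)^{-k}\int\psi(tw(\omega))\,d\omega,$$

and define the half-line constant

$$\kappa=\sup\Big\{\int_0^\infty\big[(u')^2-(u^{(\beta)})^2\big]:u\in H^\beta(0,\infty),\ \|u\|=1\Big\}.$$

Lemma 1 shows that $\max w<\kappa<\infty$. For a log-multiplicity $\Lambda>0$, the boundary is

$$\nu^*(\Lambda)=\min_{h>0,\ 0<t\le1/\kappa}\left\{R^2h^{2\beta-2}+\frac{\sigma^2}{n}\cdot\frac{2\Lambda+h^{-k}J(t)}{th^2}\right\}. \tag{4}$$

This expression does not involve $P_X$.

**Proposition 2 (Size of the boundary).** *Let $\Lambda\to\infty$ and $\Lambda=o(n)$. Then*

$$\nu^*(\Lambda)\asymp\Big(\frac{\sqrt\Lambda}{n}\Big)^{\frac{4(\beta-1)}{4\beta+k}}+\Big(\frac\Lambda n\Big)^{\frac{\beta-1}{\beta}}.$$

*(a) If $\Lambda\ll n^{k/(2\beta+k)}$, then with $a=(4+k)/(4\beta+k)$ and $I_w=(2\pi)^{-k}\int w^2$,*

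$$\nu^*(\Lambda)\sim\Big(\frac{R^2}{a}\Big)^{a}\Big(\frac{2\sigma^2\sqrt{I_w\Lambda}}{(1-a)n}\Big)^{1-a}.$$

*(b) If $\Lambda\gg n^{k/(2\beta+k)}$, then*

$$\nu^*(\Lambda)\sim(\beta R^2)^{1/\beta}\Big(\frac{2\beta\kappa\sigma^2\Lambda}{(\beta-1)n}\Big)^{1-1/\beta}.$$

For $\beta=2$, the sharp inequality $\int_0^\infty(u')^2\le\int_0^\infty\{u^2+(u'')^2\}$ (Hardy, Littlewood and Pólya, 1952, Chapter VII) gives $\kappa=1$. Case (b) then reads $\nu^*\sim2R\sigma\sqrt{2\Lambda/n}$. A Fourier calculation that ignored the faces of the cube would use $\max w=1/4$ in place of $\kappa$ and give half this value.

### 4.4 Attainment and optimality

**Theorem 2 (Attainment).** *Let $\Lambda_n=k\log D+2\log\log n$ and $\log(1/\alpha)=o(\Lambda_n)$. Under Assumption 1, for every $\epsilon>0$,*

$$\mathbb P\Big(\widehat S_\alpha\supset\{j:\nu_j\ge(1+\epsilon)\nu^*(\Lambda_n)\}\Big)\to1,$$

*uniformly over designs satisfying (A1) and over $f\in\mathcal F(k,\beta,R)$.*

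The other active inputs may be arbitrarily weak.

**Theorem 3 (Converse).** *Let $D\to\infty$, assume (A3), and fix any sequence of designs satisfying (A1). Let $\widetilde S$ be any selection rule, possibly randomized and depending on $P_X,\sigma,k,\beta,R$. Suppose its FDR is at most $q+o(1)$ uniformly over $\mathcal F(k,\beta,R)$. Then for every $\epsilon\in(0,1)$,*

$$\limsup_{n\to\infty}\ \inf\Big\{\mathbb P_f(j\in\widetilde S):\ j\le D,\ f\in\mathcal F(k,\beta,R),\ \nu_j\ge(1-\epsilon)\nu^*(k\log D)\Big\}\le q.$$

**Corollary 2 (Exact boundary).** *Under Assumption 1, suppose $\log D/\log\log n\to\infty$. Then $\nu^*(k\log D)$ is the exact boundary for both FWER and FDR control at any fixed level in $(0,1)$, and $\widehat S_\alpha$ attains it. If every active input has $\nu_j\ge(1+\epsilon)\nu^*(k\log D)$, $\alpha\to0$ and $\log(1/\alpha)=o(\log D)$, then $\mathbb P(\widehat S_\alpha=S_0)\to1$.*

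Theorem 3 holds for each design separately and applies to model-X rules. Within (A1), therefore, the boundary is unaffected by dependence among inputs, by knowledge of their law, or by relaxing FWER to FDR.

### 4.5 Proof ideas

*Null coordinates.* A false selection requires rejection of the single submodel $S_0$, and (3) is a Chernoff bound for that event.

*Active coordinates.* Every submodel omitting $j$ must be rejected. Those that fit badly fail the lack-of-fit test. For the rest we use that each $e_l$ integrates to zero along $x_j$ inside a small block, where the density is almost constant. Thus $e_l$ is almost orthogonal to every submodel omitting $j$, and all their derivative statistics agree to first order.

*Converse.* The optimality conditions for (4) describe a Gaussian field plus a deterministic layer near a face of the cube. We place this signal on a random set of $k$ inputs. A truncated second moment shows that no list of $D^c$ inputs contains the distinguished one with appreciable probability, for a small $c>0$. FDR control limits how often a rule can return a longer list.

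## 5 Discussion and Limitations

The noise is Gaussian and homoscedastic, as in the main theorem of Cai (2026). Our p-values are conservative rather than asymptotically uniform; Corollary 2 shows that this costs nothing to first order. The exact constant requires bounded sparsity, integer smoothness $\beta\ge2$ with $\beta>k/4$, and $\log D\gg\log\log n$. For smaller $D$ we prove validity and Theorem 2 but do not claim sharpness. The rule examines $O(D^{2s}\log^2n)$ quadratic forms, so it costs much more than one GP fit. We report no experiments.

## 6 Conclusion

Derivative-process sensitivity can be calibrated in finite samples, for any number of inputs and without knowledge of their distribution. With a suitable kernel and a lack-of-fit companion, it also reaches the exact minimax selection boundary (4), even when $\log D$ is almost of order $n$.

## Appendix A Proofs

The Lebesgue, population and empirical inner products are $\langle\cdot,\cdot\rangle$, $\langle\cdot,\cdot\rangle_P$ and $\langle\cdot,\cdot\rangle_n$. We use three standard bounds.

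*Matrix Bernstein* (Tropp, 2012). Let $Z_i\in\mathbb R^d$ be i.i.d. with $|Z_i|^2\le L$ and $\|\mathbb EZ_1Z_1^\top\|\le C$. For $0<\eta\le1$ and some $c=c(C)>0$,

$$\mathbb P\Big(\big\|n^{-1}\textstyle\sum_iZ_iZ_i^\top-\mathbb EZ_1Z_1^\top\big\|>\eta\Big)\le2d\,e^{-cn\eta^2/L}. \tag{5}$$

When $n_*\to\infty$, take $\eta=(\log n_*)^{-1/4}$. It follows that any $D^{O(1)}$ such Gram matrices with $d,L=O(N)$ are simultaneously within $o(1)$ of their means, with probability tending to one.

*Hanson–Wright* (Rudelson and Vershynin, 2013). For symmetric $A$, $x>0$ and an absolute constant $C$,

$$\mathbb P\big(|\xi^\top A\xi-\operatorname{tr}A|>C(\|A\|_F\sqrt x+\|A\|x)\big)\le2e^{-x}. \tag{6}$$

*Approximation.* Under (A1)–(A2),

$$\inf_{g\in V_T^K}\|f-g\|\le CRK^{-\beta}. \tag{7}$$

Indeed, the error of a tensor-product projection is at most the sum of the errors of its univariate factors. Each of these is bounded by applying the Poincaré inequality $\beta$ times on each interval.

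### A.1 Proof of Proposition 1

Put $u=G^{-1/2}e$ and $Q=n^{-1}\sum_i\partial_ju(x_i)\partial_ju(x_i)^\top$. Choose $a>0$ so small that

$$\Sigma=aQ^{-1/2}(Q^{1/2}WQ^{1/2})^{1/2}Q^{-1/2}\prec I.$$

Then $\Sigma Q\Sigma=a^2W$. For noise variance $\sigma^2$ and kernel $(\sigma^2/n)\,u(x)^\top(\Sigma^{-1}-I)^{-1}u(x')$, the posterior mean is $\bar f=n^{-1/2}u^\top\Sigma U^\top\Pi_S^\perp y$. Its empirical sensitivity is $(a^2/n)\,y^\top M_Sy$. ∎

### A.2 Proof of Theorem 1

Condition on $X$ and put $\mu=\Pi_{S_0}^\perp\mathbf f/\sigma$, so $|\mu|\le\delta$. For $M\in\mathcal M_{S_0}$ let $Z=y^\top My/\sigma^2=(\xi+\mu)^\top M(\xi+\mu)$. For $0<t<1/\|M\|$,

$$2\log\mathbb Ee^{tZ/2}=t\operatorname{tr}M+\operatorname{tr}\psi(tM)+t\mu^\top M(I-tM)^{-1}\mu.$$

Markov's inequality along a minimizing sequence in (3) gives $\mathbb P(Z>c(M,x))\le e^{-x}$. Hence, with probability at least $1-\alpha/2$, no statistic for $S_0$ exceeds $\sigma^2$ times its critical value.

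The variable $|\Pi_{S_0}^\perp y|^2/\sigma^2$ is noncentral $\chi^2_{d_{S_0}}$, so $\mathbb P(\bar\sigma_{S_0}<\sigma)\le\alpha/2$. Thus $S_0$ is rejected with probability at most $\alpha$. If it is not rejected, then $\widehat S_\alpha\subset S_0$. This proves (ii) and (iii).

The set $\widehat S_\alpha$ increases with $\alpha$. Applying (ii) at levels decreasing to $\alpha$ gives (i).

If $f$ has Hölder norm $L$, cellwise Taylor expansion gives uniform error at most $C_{r,s}LN^{-b/k}$. So $\Delta\le C_{r,s}\sqrt n\,LN^{-b/k}/\sigma$, which yields the Hölder claim. Under (A1)–(A2), (7) with $T=S_0$ gives $\mathbb E\Delta^2\le Cn(R/\sigma)^2N^{-2\beta/k}$, and Markov's inequality yields the last claim. ∎

### A.3 The local spectrum

The next lemma is proved by classical min–max and localization arguments.

**Lemma 1.** *We have $\max w<\kappa<\infty$. For $|T|=k$ and $h\to0$:*

*(a) $\sup_x|e(x)|^2=O(h^{-k})$, so $e$ has $O(h^{-k})$ components. Each $e_l$ integrates to zero along every line in direction $j$.*

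*(b) $\max_lw_l\le\kappa+o(1)$.*

*(c) $h^k\sum_lg(w_l)\to(2\pi)^{-k}\int g(w(\omega))\,d\omega$, uniformly over any equicontinuous family of functions $g$ on $[0,\kappa+\eta]$ with $g(0)=0$, for fixed $\eta>0$.*

*Proof.* Rescale a block by $1/h$, so that its side is $\ell\to\infty$. On $H^\beta(0,\ell)$ define

$$a_1(u)=\|u'\|^2-\|u^{(\beta)}\|^2,\qquad a_0(u)=-\|u^{(\beta)}\|^2.$$

The Sobolev interpolation inequality

$$\|u^{(i)}\|^2\le\tfrac12\|u^{(\beta)}\|^2+C\|u\|^2\qquad(0<i<\beta) \tag{8}$$

holds uniformly over $1\le\ell\le\infty$, by summing over subintervals with lengths in $[1,2]$. So $\kappa<\infty$, and for finite $\ell$ both forms have discrete spectrum bounded above by a constant $C$. The rescaled form (1) is the tensor sum of one copy of $a_1$ and $k-1$ copies of $a_0$. A product eigenfunction has positive eigenvalue only if its $a_1$-eigenvalue lies in $(0,C]$ and its $a_0$-eigenvalues lie in $[-C,0]$.

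(a) On each of these two univariate spectral subspaces, (8) gives $\|u\|_{H^\beta}\lesssim\|u\|$, hence $\sup|u|\lesssim\|u\|$. The squares of an orthonormal basis of either subspace therefore have a bounded sum. Taking products and rescaling gives the first claim. Constants are eigenfunctions of $a_1$ with eigenvalue zero, so its positive eigenfunctions have integral zero.

(b) Let $u$ be a normalized top eigenfunction of $a_1$, so $\|u\|_{H^\beta}\lesssim1$. Take smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, vanishing near $\ell$ and near $0$ respectively, whose derivatives of orders $1$ to $\beta$ are $O(1/\ell)$. By the Leibniz rule,

$$a_1(u)=a_1(\chi_1u)+a_1(\chi_2u)+O(1/\ell).$$

Each $\chi_iu$ extends by zero to a half-line, so the right side is at most $\kappa+O(1/\ell)$.

(c) The periodic functions have codimension $\beta$ in $H^\beta(0,\ell)$. On them the eigenvalues of $a_1$ and $a_0$ are $\omega^2-\omega^{2\beta}$ and $-\omega^{2\beta}$, for $\omega\in2\pi\mathbb Z/\ell$. By the min–max principle, this restriction changes the number of eigenvalues above any level by at most $\beta$. Hence each eigenvalue counting measure, divided by $\ell$, converges weakly on $[-C,C]$ to the image of $d\omega/2\pi$ under the corresponding polynomial. Take the product of these measures and sum over the $(h\ell)^{-k}$ blocks. Uniformity follows from (a) and the Arzelà–Ascoli theorem.

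It remains to show that $\max w<\kappa$. Let $a>0$ maximize $a^2-a^{2\beta}$. The function $u(x)=e^{-ax}$ has half-line Rayleigh quotient $\max w$. If this equalled $\kappa$, then

$$\int_0^\infty\big(u'\phi'-u^{(\beta)}\phi^{(\beta)}-\kappa u\phi\big)=0\quad\text{for all }\phi\in H^\beta(0,\infty).$$

Insert $\phi(x)=\eta^{\beta-1}\phi_0(x/\eta)$, where $\phi_0$ is smooth with bounded support and $\phi_0^{(\beta-1)}(0)=1$. Since $\beta\ge2$, letting $\eta\to0$ gives $u^{(\beta)}(0)=0$, which is false. ∎

### A.4 The extremal problem and proof of Proposition 2

From now on we take $\sigma=1$, by rescaling. For $0<t\le1/\kappa$ put $v=\psi'(tw)=tw/(1-tw)$ and

$$J_1=(2\pi)^{-k}\int v\,\omega_1^2\,d\omega,\qquad J_\beta=(2\pi)^{-k}\int v\sum_i\omega_i^{2\beta}\,d\omega.$$

The function $w$ has compact support and $\max w<\kappa$. So, uniformly in $t$, we have $v\lesssim t$, $J_1\asymp J_\beta\asymp t$ and $J\asymp t^2$.

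**Lemma 2.** *Let $\Lambda\to\infty$ and $\Lambda=o(n)$. The minimum in (4) is attained at some $(h,t)$. Put $m=h^{-k}$ and $z=nR^2h^{2\beta}$. There is $B\ge0$ such that*

$$2\Lambda=B+m(2\pi)^{-k}\int\{v-\log(1+v)\}\,d\omega, \tag{9}$$

$$z=mJ_\beta+\frac{\kappa B}{\beta-1},\qquad nh^2\nu^*=mJ_1+\frac{\beta\kappa B}{\beta-1}. \tag{10}$$

*Moreover,*

$$z\asymp mt+B\asymp\sqrt{m\Lambda}+\Lambda,\qquad tz\asymp\Lambda,\qquad mt^2\lesssim\Lambda,\qquad Bz\lesssim\Lambda^2. \tag{11}$$

*If also $\Lambda\ge\log D$ and (A3) holds, then $\delta^2=o(z)$ and $m=o(N)$.*

*Proof.* The objective tends to infinity as $h\to0$, as $h\to\infty$, and as $t\to0$ with $h$ bounded. So a minimizer exists. Direct calculation gives

$$J'=J_1-J_\beta,\qquad tJ'-J=(2\pi)^{-k}\int\{v-\log(1+v)\}\asymp t^2.$$

Differentiating $(2\pi)^{-k}\int\psi(tw(\lambda\omega))\,d\omega=\lambda^{-k}J$ at $\lambda=1$ gives $kJ=2t(\beta J_\beta-J_1)$.

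Define $B$ by (9). Optimality in $t$ says that $B\ge0$, with $B=0$ unless $t=1/\kappa$. Thus $B/t=\kappa B$. Optimality in $h$ says that

$$(2\beta-2)tz=4\Lambda+(k+2)mJ=2B+(2\beta-2)mtJ_\beta.$$

This is the first identity in (10). The second follows from $nh^2\nu^*=z+(2\Lambda+mJ)/t=z+\kappa B+mJ'$.

If $B=0$, then $\Lambda\asymp mt^2$ and $z\asymp mt$. If $B>0$, then $t=1/\kappa$ and $z\asymp m+B\asymp\Lambda$. Both cases give (11). Solving $nh^{2\beta}\asymp h^{-k/2}\sqrt\Lambda+\Lambda$ yields

$$h^{2\beta}\asymp(\sqrt\Lambda/n)^{4\beta/(4\beta+k)}+\Lambda/n. \tag{12}$$

Under the first option in (A3), $\delta^2=\log(nD)\,n_*^{1-\gamma}(\log n_*)^\gamma$. This is $o(\log D)$ when $D\ge n$ and $o(1)$ when $D<n$. Under the second option, $\delta^2=n^{1-\gamma+o(1)}$, while $z\gtrsim n^{k/(4\beta+k)}$. In both cases $\delta^2=o(z)$. Finally $N^{-2\beta/k}\le\delta^2/n=o(m^{-2\beta/k})$, so $m=o(N)$. ∎

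*Proof of Proposition 2.* By (10), $\nu^*\asymp h^{2\beta-2}$, and (12) gives its order. We also use the weighted arithmetic–geometric mean identity: for positive $A_1,A_2,b_1,b_2$ and $a=b_2/(b_1+b_2)$,

$$\min_{h>0}\,(A_1h^{b_1}+A_2h^{-b_2})=(A_1/a)^a\{A_2/(1-a)\}^{1-a}.$$

In case (a), (11)–(12) give $\Lambda=o(m)$ and $t\to0$, so $J(t)\sim I_wt^2/2$. Substituting this in (4) and minimizing over $t$ leaves $R^2h^{2\beta-2}+2\sqrt{I_w\Lambda}\,h^{-2-k/2}/n$. The minimizer of this reduced problem also has $t\to0$, so the two minima are asymptotically equal.

In case (b), the objective is at least $R^2h^{2\beta-2}+2\kappa\Lambda/(nh^2)$. At the minimizer of this lower bound $h^{-k}=o(\Lambda)$, so $t=1/\kappa$ attains it asymptotically. The displayed identity gives both formulas. ∎

### A.5 Proof of Theorem 2

It suffices to treat an arbitrary sequence of designs and functions, and one input $j$ with $\nu_j\ge(1+\epsilon)\nu^*$, since there are at most $k$ such inputs. Let $T\ni j$ be as in (A2), and put $\Lambda=\Lambda_n$.

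Let $(h_*,t_*)$ minimize (4). By (12) there is $h\in\mathcal H$ with $h/h_*\to1$. We use the two statistics built from $(T,j,\beta,h)$. Put

$$m=h^{-k},\qquad z=nR^2h^{2\beta},\qquad z_*=\{2\Lambda+mJ(t_*)\}/t_*.$$

By Lemma 2,

$$z_*\lesssim z\asymp\sqrt{m\Lambda}+\Lambda,\quad nh^2\nu^*\sim z+z_*,\quad \delta^2=o(z),\quad m=o(N),\quad z=o(n).$$

Since $|\mathcal H|\asymp\log^2n$, both statistics are calibrated at $x=\log\{2/(\alpha\pi_M)\}\sim\Lambda$.

Below, $S$ ranges over the $e^{O(\Lambda)}$ sets with $j\notin S$ and $|S|\le s$, and $\mu_S=\Pi_S^\perp\mathbf f$. Let $a_S$ be vectors and $A_S$ symmetric matrices determined by the design. By (6), the Gaussian tail bound and a union bound, with probability tending to one,

$$|a_S^\top\xi|\lesssim|a_S|\sqrt\Lambda,\qquad|\xi^\top A_S\xi-\operatorname{tr}A_S|\lesssim\|A_S\|_F\sqrt\Lambda+\|A_S\|\Lambda\quad\text{for all }S. \tag{13}$$

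All estimates below are uniform in $S$. They hold with probability tending to one unless stated otherwise.

*Step 1 (the variance estimate).* By (13), $|\Pi_S^\perp y|^2\le d_S+2|\mu_S|^2+C\sqrt{n\Lambda}$. The quantile defining $\bar\sigma_S$ is at least $d_S-C\sqrt{n\Lambda}$, and $d_S\sim n$. Hence

$$\bar\sigma_S^2\le1+C\sqrt{\Lambda/n}+C|\mu_S|^2/n.$$

Since $m\sqrt{\Lambda/n}=o(\sqrt{m\Lambda})$, any critical value $c\lesssim m+z$ satisfies

$$\bar\sigma_S^2c\le c+o(z+|\mu_S|^2). \tag{14}$$

*Step 2 (far submodels).* Fix a large $C_0$. Call $S$ *far* if $|\mu_S|^2>C_0z$, and *near* otherwise.

Let $f^h$ be the $L^2$ projection of $f$ onto $V_T^{\lceil1/h\rceil}$. By (7) and Markov's inequality, $|\mathbf f-\mathbf f^h|^2\le C_0z/4$ with probability at least $1-C/C_0$. On that event every far $S$ satisfies

$$|P_S\mu_S|^2\ge|\mu_S|^2-|\mathbf f-\mathbf f^h|^2\ge\tfrac34|\mu_S|^2.$$

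The rank of $P_S$ is $O(m)$, so (13) gives $y^\top P_Sy\ge\operatorname{tr}P_S+|\mu_S|^2/2-Cz$. Taking $t=\min(1/2,\sqrt{\Lambda/m})$ in (3) gives $c(P_S,x)\le\operatorname{tr}P_S+Cz$. These constants do not depend on $C_0$. By (14), all far submodels are rejected when $C_0$ is large.

*Step 3 (near-orthogonality).* The univariate dyadic spaces are nested. So $V_S+V_T$ has an orthonormal tensor basis that is the union of bases of $V_S$ and $V_T$, and the squares of its elements sum to $O(N)$ pointwise. Stack this basis with $e$, and apply (5) and Lemma 1(a). We obtain

$$|\langle u,\tilde u\rangle_n-\langle u,\tilde u\rangle_P|\le o(1)\|u\|\|\tilde u\| \tag{15}$$

whenever each of $u,\tilde u$ lies in $V_S+V_T$ or in the span of $e$.

Let $\bar p$ be $p_{S\cup T}$ averaged over $x_T$ within each block, with the other coordinates held fixed. By (A1), $\sup|p_{S\cup T}-\bar p|=o(1)$. Let $p_b$ be the average of $p_T$ on block $b$, and let $\bar P$ be the diagonal matrix with entry $p_b$ for each $e_l$ supported in $b$.

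For $g\in V_S$, the product $g\bar p$ is constant in $x_j$ within a block. So $\int e\,g\,\bar p=0$ by Lemma 1(a). For a function $u$ of $x_T$ we have $\int e\,u\,\bar p=\bar P\langle e,u\rangle$. Bessel's inequality and (15) now give $\|G-\bar P\|=o(1)$ and

$$\big|\langle e,u-g\rangle_n-\bar P\langle e,u\rangle\big|\le o(1)\|u-g\|\qquad(u\in V_T,\ g\in V_S). \tag{16}$$

By (15) and (A1), the empirical and Lebesgue norms are equivalent on $V_S+V_T$. Taking $u=0$ in (16) therefore yields

$$\|U^\top\Pi_S\|=o(1). \tag{17}$$

*Step 4 (signal for near submodels).* Let $f^\circ$ be the $L^2$ projection of $f$ onto $V_T$. By (7) and $m=o(N)$, we have $\|f-f^\circ\|^2=o(z/n)$. Markov's inequality then gives $|\mathbf f-\mathbf f^\circ|^2=o(z)$.

The vector $\Pi_S^\perp\mathbf f^\circ$ is the evaluation of $f^\circ-g_S$ for some $g_S\in V_S$. If $S$ is near, norm equivalence gives $\|f^\circ-g_S\|^2\lesssim z/n$. Applying (16) to this function,

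$$|U^\top\mu_S-\theta|=o(\sqrt z),\qquad\text{where }\theta=\sqrt n\,\bar P^{1/2}\langle e,f\rangle. \tag{18}$$

The vector $\theta$ does not depend on $S$, and $|\theta|^2\lesssim z$ if any near $S$ exists. Dropping the negative eigenvalues of (1) can only increase the form. Hence

$$\theta^\top W\theta\ge n\sum_bp_b\,\mathcal A_b(f)\ge(1-o(1))nh^2\nu_j-(1+o(1))z\ge z_*+\epsilon z-o(z). \tag{19}$$

*Step 5 (noise for near submodels).* Put $M=UWU^\top$ and expand

$$y^\top M_Sy=\mu_S^\top M\mu_S+2\xi^\top M_S\mu_S+\xi^\top M_S\xi.$$

By (18), the first term is $\theta^\top W\theta+o(z)$.

By (17)–(18), $|M_S\mu_S-UW\theta|=o(\sqrt z)$. The single variable $\xi^\top UW\theta$ is $O_P(\sqrt z)$, and by (13) the remainder is $o(\sqrt{z\Lambda})$. So the second term is $o(z)$.

By (17), $M_S-M$ has norm $o(1)$ and rank $O(m)$, so (13) bounds its centred quadratic form by $o(z)$. The single variable $\xi^\top M\xi-\operatorname{tr}M$ is $O_P(\sqrt m)$, and $\sqrt m=o(z)$. With (19), this gives

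$$y^\top M_Sy\ge\operatorname{tr}M_S+z_*+\epsilon z-o(z). \tag{20}$$

*Step 6 (the critical value).* Take $t=(1-\eta)t_*$ for a small fixed $\eta>0$. By Lemma 1(b), eventually $t\|M\|\le1-\eta/2$. The ordered eigenvalues of $M_S$ are at most those of $M$. Apply Lemma 1(c) to the equicontinuous family $\psi(t\,\cdot)/t^2$, $0<t\le(1-\eta)/\kappa$. Then

$$c(M_S,x)-\operatorname{tr}M_S\le(1+o(1))\frac{2\Lambda+mJ(t)}{t}+O(\delta^2)\le\frac{z_*}{1-\eta}+o(z).$$

For small $\eta$, the right side is eventually at most $z_*+\epsilon z/2$. By (14) and (20), all near submodels are rejected.

Thus $\limsup\mathbb P(j\notin\widehat S_\alpha)\le C/C_0$. Let $C_0\to\infty$. ∎

### A.6 Proof of Theorem 3

We use the truncated second-moment method (Ingster and Suslina, 2003). Put $\Lambda=k\log D$ and take $h,t,m,z,B,v$ from Lemma 2. Fix $\eta\in(0,1)$ with $(1-\eta)^3\ge1-\epsilon$. Constants may depend on $\eta$.

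*Step 1 (a Gaussian field and a boundary layer).* Let $\mathcal L$ be the set of $l\in\mathbb N^k$ with $\min_il_i\ge h^{-1/2}$ and $w(\pi hl)>0$. It has $O(m)$ elements. For $l\in\mathcal L$ put

$$c_l(x)=\prod_{i=1}^k\sqrt2\cos(\pi l_ix_i),\qquad v_l=v(\pi hl).$$

Choose a smooth near-maximizer for $\kappa$ with bounded support, and optimize over its $L^2$-preserving dilations. This gives a function $u$ and a number $\kappa'\in((1-\eta)\kappa,\kappa]$ with

$$\|u\|=1,\qquad\|u'\|^2=\frac{\beta\kappa'}{\beta-1},\qquad\|u^{(\beta)}\|^2=\frac{\kappa'}{\beta-1}.$$

Put $c_0(x)=h^{-1/2}u(x_1/h)\prod_{i\ge2}\sqrt2\cos(\pi\lceil h^{-1/2}\rceil x_i)$. For independent standard normal $\zeta_l$, define

$$\vartheta=\sqrt{1-\eta}\,\big(\sqrt B,\ (\sqrt{v_l}\,\zeta_l)_{l\in\mathcal L}\big),\qquad g=n^{-1/2}\sum_{l\in\{0\}\cup\mathcal L}\vartheta_lc_l.$$

For each $i$ and $b$, the derivatives $\partial_i^bc_l$, $l\in\mathcal L$, are orthogonal with norms $(\pi l_i)^b$. The functions $v/t$ are equicontinuous with a common compact support, so their Riemann sums converge uniformly in $t$. Therefore

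$$\begin{aligned}nh^2\|\partial_1g\|^2&=(1-\eta)\Big\{mJ_1+\frac{\beta\kappa'B}{\beta-1}\Big\}+o_P(z),\\ nh^{2\beta}\sum_i\|\partial_i^\beta g\|^2&=(1-\eta)\Big\{mJ_\beta+\frac{\kappa'B}{\beta-1}\Big\}+o_P(z).\end{aligned} \tag{21}$$

Here the variances are $O(mt^2+Bt)=o(z^2)$, with the cross terms involving $c_0$ bounded by Bessel's inequality. Similarly, $|\vartheta|^2\le Cz$ with probability tending to one, and $\mathbb E\|\partial_i^bg\|^2\lesssim h^{-2b}z/n$ for $0\le b\le\beta$.

*Step 2 (the priors).* Choose $k$ disjoint groups of $D'=\lfloor D/k\rfloor$ inputs. Let $\tau=(j_1,\dots,j_k)$ take one input from each group, and let $T$ be the corresponding set.

Extend $p_T^{-1/2}$ outside the cube by nearest-point projection and mollify it at scale $\sqrt h$. The result $\rho_T$ satisfies $\sup|\rho_T^2p_T-1|=o(1)$, and its derivatives of order $b\le\beta$ are $O(h^{-b/2})$, uniformly in $T$. Set

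$$f_\tau(x)=\rho_T(x_T)\,g(x_{j_1},\dots,x_{j_k}).$$

By the Leibniz rule, the terms of $\partial_i^bf_\tau$ in which $\rho_T$ is differentiated have norm $O_P(h^{1/2-b}\sqrt{z/n})$. So (21) also holds for $f_\tau$, with $L^2(P_X)$ norms. By (10), the event

$$f_\tau\in\mathcal F(k,\beta,R),\qquad\nu_{j_1}(f_\tau)\ge(1-\eta)^3\nu^*,\qquad|\vartheta|^2\le Cz$$

has probability tending to one, uniformly in $\tau$. Let $\pi_\tau$ be the law of $f_\tau$ conditioned on this event. For large $n$, it is at most twice the unconditioned Gaussian law.

*Step 3 (distinct supports are nearly orthogonal).* Put $\phi_{\tau,l}=\rho_Tc_l(x_\tau)$. Then $\sum_l\phi_{\tau,l}^2\lesssim m$ pointwise. The population Gram matrix of $(\phi_{\tau,l})_{l\in\mathcal L}$ is $I+o(1)$ in operator norm, and $\|\phi_{\tau,0}\|_P^2=1+o(1)$.

We claim that the cross-Gram matrix for $\tau\ne\tau'$ has norm $o(1)$. Let $g_1=\sum_la_lc_l(x_\tau)$ and $g_2=\sum_la'_lc_l(x_{\tau'})$ with $|a|=|a'|=1$, so both have bounded $L^2$ norm. We must bound $\int g_1g_2\,\Xi$, where $\Xi=\rho_T\rho_{T'}p_{T\cup T'}$.

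By (A1), $\Xi$ is uniformly within $o(1)$ of a bounded smooth function $\widetilde\Xi$ with gradient $O(h^{-1/4})$. Pick $i\in T\setminus T'$, so that $g_2$ does not depend on $x_i$. The part of $g_1$ that is a cosine series in $x_i$ has an $x_i$-antiderivative of norm $O(\sqrt h)$ that vanishes at $x_i=0$ and $x_i=1$. Integration by parts bounds its contribution to $\int g_1g_2\widetilde\Xi$ by $O(h^{1/4})$. The only other possible term is $c_0$, when $i=j_1$. It contributes $O(\sqrt h)$, because $\int|h^{-1/2}u(x/h)|\,dx\lesssim\sqrt h$. This proves the claim.

By (5) and $m=o(N)$, the same three Gram estimates hold empirically, for all $\tau\ne\tau'$, on a design event $\mathcal E$ of probability tending to one.

*Step 4 (size of the likelihood ratio).* Let $\mathbb P_\tau$ be the law of the data when $f\sim\pi_\tau$. Let $L_\tau$ be its likelihood ratio against the law $\mathbb P_0$ with $f=0$.

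Under the unconditioned prior, $y\mid X\sim\mathcal N(a,I+\Gamma)$. On $\mathcal E$, for large $n$, $|a|^2\le(1-\eta/2)B$, and the ordered nonzero eigenvalues of $\Gamma$ are at most the ordered values $(1-\eta/2)v_l$. Under this Gaussian law, its own log-likelihood ratio has mean

$$\tfrac12\{|a|^2+\operatorname{tr}\Gamma-\log\det(I+\Gamma)\}\le(1-\eta/2)\Lambda+o(\Lambda).$$

This uses (9), a Riemann sum, and the fact that $x-\log(1+x)$ is increasing and convex on $[0,\infty)$ and vanishes at zero. The variance is

$$a^\top(I+\Gamma)a+\tfrac12\operatorname{tr}\Gamma^2\lesssim B+mt^2\lesssim\Lambda.$$

Conditioning the prior multiplies both the law and the likelihood ratio by at most two. Define

$$\widetilde L_\tau=L_\tau\,\mathbf 1\{\mathcal E,\ L_\tau\le D^{k(1-\eta/4)}\}.$$

By Chebyshev's inequality, uniformly in $\tau$ and in events $A$,

$$\mathbb P_\tau(A)\le\mathbb E_0[\widetilde L_\tau\mathbf 1_A]+o(1). \tag{22}$$

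Also $\mathbb E_0\widetilde L_\tau^2\le D^{k(1-\eta/4)}$.

*Step 5 (cross moments).* For $\tau\ne\tau'$, let $H$ be the empirical cross-Gram matrix, so $\|H\|=o(1)$ on $\mathcal E$. With $\vartheta,\vartheta'$ drawn independently from the conditioned priors,

$$\mathbb E_0[L_\tau L_{\tau'}\mid X]=\mathbb E\exp(\vartheta^\top H\vartheta').$$

Fix $\vartheta'$, which satisfies $|\vartheta'|^2\le Cz$, and bound the law of $\vartheta$ by twice the Gaussian law. The expectation is then at most

$$2\exp\big(C\|H\|\sqrt{Bz}+C\|H\|^2tz\big).$$

By (11), this is $e^{o(\Lambda)}=D^{o(1)}$ on $\mathcal E$.

*Step 6 (counting selections).* For $j$ in the first group, let $\bar L_j$ be the average of $\widetilde L_\tau$ over the $(D')^{k-1}$ tuples with $j_1=j$. Steps 4 and 5 give

$$\mathbb E_0\bar L_j^2\le(D')^{1-k}D^{k(1-\eta/4)}+D^{o(1)}\lesssim D^{1-\eta/4}.$$

Let $A_j=\{j\in\widetilde S,\ |\widetilde S|\le D^{\eta/8}\}$, so that $\sum_j\mathbb P_0(A_j)\le D^{\eta/8}$. By (22) and the Cauchy–Schwarz inequality,

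$$(D')^{-k}\sum_\tau\mathbb P_\tau(A_{j_1})\le o(1)+C\big(D^{1-\eta/4}D^{\eta/8}/D'\big)^{1/2}\to0.$$

When $|\widetilde S|>D^{\eta/8}$, the false discovery proportion is at least $1-kD^{-\eta/8}$. FDR control therefore gives $\mathbb P_\tau(|\widetilde S|>D^{\eta/8})\le q+o(1)$. Hence the average of $\mathbb P_\tau(j_1\in\widetilde S)$ over $\tau$ is at most $q+o(1)$. Each $\pi_\tau$ is supported on functions in $\mathcal F(k,\beta,R)$ with $\nu_{j_1}\ge(1-\epsilon)\nu^*$, which proves the theorem. ∎

### A.7 Proofs of the corollaries

*Corollary 1.* Validity follows from Theorem 1 with $b=1$ and $k=D$, since $N^{1/D-\gamma/2}\to\infty$.

For consistency, fix $j\in S_0$ and take $T=S_0$. The function $f$ has positive $L^2$ distance from the functions that do not depend on $x_j$, and $V_T$ approximates it uniformly with error $o(1)$. The bound (15) on $V_S+V_T$ uses only the bounds on the density. So, for some $c_0>0$, we have $|\mu_S|^2\ge c_0n$ for all $S\not\ni j$, with probability tending to one.

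Choose $h\in\mathcal H$ with $h\sim1/\log n$. Then $V_T^{\lceil1/h\rceil}$ also approximates $f$ uniformly, and $P_S$ has rank $o(n)$. Thus $y^\top P_Sy\ge c_0n/2$ with probability tending to one. Taking $t=1/2$ in (3) shows that the critical value is $o(n)$, while $\bar\sigma_S^2=O_P(1)$. So $j$ is selected with probability tending to one. False selections have probability at most $\alpha\to0$. ∎

*Corollary 2.* From (4), $\nu^*(\Lambda)\le\nu^*(c\Lambda)\le c\,\nu^*(\Lambda)$ for $c\ge1$. Hence $\nu^*(\Lambda_n)\sim\nu^*(k\log D)$. By Theorem 1 and (A3), the FWER and FDR of $\widehat S_\alpha$ are at most $\alpha+o(1)$, uniformly over $\mathcal F(k,\beta,R)$. Theorem 2 gives attainment and exact recovery. Theorem 3 gives the converse for FDR, and hence also for FWER. ∎
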